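# The Price of a Generic Click Model: Tight Lower Bounds for Online Ranking with Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online ranking of $L$ items in $K$ positions when the click model is unknown. UniRank (Gauthier et al., 2022) has regret $O(\frac L\Delta\log T)$ when the best items are strictly ordered, and its authors announce $O(\frac{KL}\Delta\log T)$ otherwise. We prove that the factor $KL$ is unavoidable for every algorithm with worst-case regret $O(T^\alpha)$, $\alpha<1$. The hard instance is an ordinary position-based model with two levels of attractiveness.

The same instance separates the generic click models of BatchRank, TopRank and UniRank. If the worst-case guarantee must hold on the first, second or third of them, the best possible regret on this instance is of order $\frac1\Delta\log T$, $\frac L\Delta\log T$ or $\frac{KL}\Delta\log T$, respectively. We also show that a strict order does not remove the factor $K$ from bounds that hold uniformly over instances.

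## 1 Introduction

An online recommender repeatedly displays $K$ of $L$ items and observes which ones are clicked. Clicks depend on positions as well as on items, for instance through the *position-based model* (PBM) or the *cascade model* (CM). Since the right model is rarely known, *generic* algorithms are designed for a class that contains both. BatchRank (Zoghi et al., 2017), TopRank (Lattimore et al., 2018) and UniRank (Gauthier et al., 2022) come with three increasingly large classes.

Gauthier et al. reduce the number of logarithmic terms in the regret from $KL$ to $L$ by assuming that the best items have distinct attractiveness. This leaves two questions. Are $KL$ terms needed without that assumption? And does a larger class cost anything when the users follow a standard model?

Our main contribution is one PBM instance that answers yes to both. About half of its positions can be filled with equally good items, and all other items are equally bad. Table 1 gives the optimal regret on this instance for each class. The lower bounds hold at every horizon, and an algorithm matches them up to a universal constant.

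**Table 1.** Optimal regret on the PBM instance of Illustration 4.1, among algorithms whose worst-case regret on the given class is $T^{1/2+o(1)}$. The gap $\Delta$ is the same in all rows.

| Class | Associated algorithm | Optimal regret on the instance |
|---|---|---|
| Factored models $\mathcal F$ | BatchRank | $\Theta(\frac1\Delta\log T)$ |
| $\mathcal T\supset\mathcal F$ | TopRank | $\Theta(\frac L\Delta\log T)$ |
| $\mathcal U\supset\mathcal T$ | UniRank | $\Theta(\frac{KL}\Delta\log T)$ |

A second contribution concerns strict orders. UniRank's bound fixes the instance and lets $T$ grow. If the worst instance with given gaps is chosen after $T$, the optimal regret is $\Theta(\frac{KL}\Delta\log T)$, even when ties are forbidden.

Section 2 reviews earlier bounds and Section 3 defines the three classes. Section 4 presents the construction and the algorithm. Section 5 states the results, which are proved in the appendix.

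## 2 Related Work

Logarithmic lower bounds are known for specific click models: CM (Kveton et al., 2015a; Combes et al., 2015), PBM with known position bias (Lagrée et al., 2016), and PBM with unknown bias (Komiyama et al., 2017). Their alternative instances stay inside the specific model, so they do not measure the cost of being generic. The $\Omega(\frac{KL}\Delta\log T)$ bound of Kveton et al. (2015b) for combinatorial semi-bandits uses disjoint paths with perfectly correlated weights. In our instances every list is allowed and clicks are independent.

Gauthier et al. (2022, Remark 5.3) describe their $KL$ bound as optimal by reference to Lattimore et al. (2018). The lower bound in that paper, Theorem 2, is the gap-free bound $\sqrt{KLT}/(16\sqrt2)$ for a model without position bias. It does not give $KL$ logarithmic terms. To our knowledge, Theorem 5.1 below is the first such bound for generic ranking, and the first separation of the three classes by regret.

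Asymptotic instance-optimality goes back to Graves and Lai (1997), and Wagenmaker and Foster (2023) study its limits at finite horizons. The asymptotic theory does not yield our bound (Remark 5.2).

Our change of measure is the standard one (Lattimore and Szepesvári, 2020). Our algorithm follows the estimate, test and fall back scheme of Lattimore and Szepesvári (2017) and Dong and Ma (2022), and uses TopRank's click-difference statistic. The new ingredients are the alternative instances and the sets of comparisons that suffice in each class.

## 3 Learning to Rank with an Unknown Click Model

Let $2\le K\le L$. A *list* $\mathbf a=(a_1,\dots,a_K)$ consists of distinct items of $[L]$. We write $(i,j)\circ\mathbf a$ for the list in which $i$ and $j$ are exchanged. If only one of them is displayed, the other replaces it. For a set $A$ of fewer than $K$ items, $\mathrm{Top}(A)$ is the set of lists whose first $|A|$ positions hold $A$.

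An *instance* $\nu$ assigns to each list a distribution of click vectors. Position $p$ of $\mathbf a$ is clicked with probability $\rho(\mathbf a,p)\in(0,1]$. The variable $c_i$ indicates a click on item $i$, and is $0$ if $i$ is not displayed.

The reward of a list is $\mu_{\mathbf a}=\sum_p\rho(\mathbf a,p)$ and its *loss* is $\ell(\mathbf a)=\max_{\mathbf a'}\mu_{\mathbf a'}-\mu_{\mathbf a}$. An algorithm, which may know $T$, has regret and worst-case regret
$$R_\nu(T)=\mathbb E_\nu\sum_{t=1}^T\ell(\mathbf a(t)),\qquad W_{\mathcal C}(T)=\sup_{\nu\in\mathcal C}R_\nu(T).$$
It *covers* the class $\mathcal C$ if $W_{\mathcal C}(T)\le T^{1/2+o(1)}$.

### 3.1 Modeling Assumptions

Each class assumes an attractiveness function $g:[L]\to(0,1]$. A list is *sorted* if it is the beginning of an ordering of $[L]$ by non-increasing $g$.

**Definition 3.1 (Swap statistics).** Display $\mathbf a$ or $(i,j)\circ\mathbf a$ with probability $1/2$ each, and set
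$$D_{ij}(\mathbf a)=\mathbb E[c_i-c_j],\qquad \tilde\delta_{ij}(\mathbf a)=\mathbb P[c_i\ne c_j],\qquad I_{ij}(\mathbf a)=\frac{D_{ij}(\mathbf a)^2}{\tilde\delta_{ij}(\mathbf a)}.$$

In the notation of Gauthier et al., $D=\tilde\delta\tilde\Delta$ and $I=\tilde\delta\tilde\Delta^2$. We have $I\le|D|\le\tilde\delta$, and
$$2D_{ij}(\mathbf a)=\sum_{\mathbf a'\in\{\mathbf a,\,(i,j)\circ\mathbf a\}}\ \sum_{p:\,a'_p=i}\big[\rho(\mathbf a',p)-\rho((i,j)\circ\mathbf a',p)\big].\tag{1}$$

**Assumption 3.1 (Optimal reward).** Every sorted list is optimal.

**Assumption 3.2 (Identifiability).** If $g(i)>g(j)$ and $\mathbf a$ displays $i$ or $j$, then $D_{ij}(\mathbf a)>0$.

**Assumption 3.3 (Exchange).** If $g(i)\ge g(j)$ and $a_p=i$, then $\rho(\mathbf a,p)\ge\frac{g(i)}{g(j)}\rho((i,j)\circ\mathbf a,p)$.

**Assumption 3.4 (Least examination).** If $\mathbf a^*$ is sorted and $g(a_p)=g(a^*_p)$, then $\rho(\mathbf a,p)\ge\rho(\mathbf a^*,p)$.

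**Assumption 3.5 (Factorization).** $\rho(\mathbf a,p)=g(a_p)\,\chi(\{a_1,\dots,a_{p-1}\})$, where $\chi$ takes values in $(0,1]$.

The three classes are as follows.

- UniRank's class $\mathcal U$ is defined by Assumptions 3.1 and 3.2.
- TopRank's class $\mathcal T$ is defined by Assumptions 3.1, 3.3 and 3.4.
- The class $\mathcal F$ adds Assumption 3.5 to those of $\mathcal T$. It contains CM, PBM with non-increasing bias, and the factored models for which BatchRank was designed.

By (1), $\mathcal F\subset\mathcal T\subset\mathcal U$.

Gauthier et al. define their gap only for strict orders. We extend it by evaluating the same ratio at every optimal list.

**Definition 3.2 (Moves, exits and gap).** A *move* is a triple $(\mathbf a,i,j)$ where either $(i,j)=(a_p,a_{p+1})$ for some $p$, or $i=a_K$ and $j$ is not displayed. It leads from $\mathbf a$ to $(i,j)\circ\mathbf a$. It is an *exit* if $g(i)>g(j)$, $\mathbf a$ is optimal and $(i,j)\circ\mathbf a$ is not. The *gap* of the instance is
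$$\min_{\text{exits }(\mathbf a,i,j)}\ \frac{I_{ij}(\mathbf a)}{\ell((i,j)\circ\mathbf a)}.$$

When the optimal list is unique, the exits are the $L-1$ swaps explored by UniRank. The only difference is then that Gauthier et al. replace $\tilde\Delta_{ij}(\mathbf a)$ by its minimum over lists, so their gap is at most ours.

We write $\mathcal U(\Delta,\beta)$ for the instances of $\mathcal U$ with gap at least $\Delta$ in which every suboptimal list loses at least $\beta$.

## 4 Hard Instance and Certify Algorithm

**The instance $\nu_0$.** Fix $1\le k<K$, and let $A=[k]$ and $B=[L]\setminus A$. Take $\theta\in(0,\frac14]$, $\varepsilon\in(0,\frac12]$, $\sigma\in(0,\frac1k]$, and position biases $\kappa_p\in(0,1]$ such that
$$\kappa_{p+1}\le(1-\sigma)\kappa_p\quad(p<K),\qquad \kappa_{k+1}\ge(1-2\sigma)\kappa_k.$$
The instance $\nu_0$ is the PBM with attractiveness $\theta(1+\varepsilon)$ on $A$ and $\theta$ on $B$. Its clicks are independent, with
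$$\rho(\mathbf a,p)=\kappa_p\theta\,\big(1+\varepsilon z_p(\mathbf a)\big),\qquad z_p(\mathbf a)=\mathbb 1\{a_p\in A\}.\tag{2}$$
Let $\Delta_0$ be its gap, and let $\beta_0=\theta\varepsilon(\kappa_k-\kappa_{k+1})$.

**Illustration 4.1 (Harmonic bias).** The usual bias $\kappa_p=1/p$ satisfies these conditions with $k=\lfloor K/2\rfloor$ and $\sigma=1/K$. For this $k$ we have $L-k\ge L/2$ and $k(L-k)\ge KL/6$.

A pair $(i,j)\in A\times B$ is an *inversion* of $\mathbf a$ if $j$ is displayed and $i$ is not displayed above it. Let $J(\mathbf a)$ be the sum of $\kappa_{\mathrm{pos}(j)}$ over all inversions $(i,j)$, where $\mathrm{pos}(j)$ is the position of $j$.

**Lemma 4.1 (Every inversion is paid for).** The optimal lists of $\nu_0$ are those of $\mathrm{Top}(A)$, and every other list loses at least $\beta_0$. Moreover,
$$\ell(\mathbf a)\ge\tfrac12\theta\varepsilon\sigma J(\mathbf a)\qquad\text{and}\qquad\frac{\varepsilon}{10\sigma}\le\Delta_0\le\frac\varepsilon\sigma.$$

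**Rivals.** For each class $\mathcal C$ we define $m_{\mathcal C}$ alternatives to $\nu_0$, called *rivals*, where
$$m_{\mathcal F}=1,\qquad m_{\mathcal T}=L-k,\qquad m_{\mathcal U}=k(L-k).$$
Each has independent clicks and the form (2), with $z$ replaced by some $z'$ with values in $[-1,2]$.

- **Class $\mathcal U$: one rival for each $(i,j)\in A\times B$.** Items $i$ and $j$ are duplicates: whichever appears first is good, and the other is bad. Formally, $w_p=1$ if $a_p\in A\setminus\{i\}$ or $a_p$ is the first of $i,j$ in the list, and $w_p=0$ otherwise. Let $A^{ij}=(A\setminus\{i\})\cup\{j\}$. On $\mathrm{Top}(A^{ij})$ we add a bonus $v_k=1$, $v_{k+1}=-1$. All other values of $v$ are $0$. Set $z'=w+v$.
- **Class $\mathcal T$: one rival for each $j\in B$.** Let $w_p=1$ if $a_p\in A\cup\{j\}$ and fewer than $k$ items of $A\cup\{j\}$ lie above it, and $w_p=0$ otherwise. Set $z'_p=w_p+\mathbb 1\{p=1,\ a_1=j\}$.
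- **Class $\mathcal F$: one rival.** This is the PBM obtained by multiplying the attractiveness on $B$ by $1+2\varepsilon$ and dividing $\kappa_{k+1},\dots,\kappa_K$ by $1+2\varepsilon$.

**Illustration 4.2 (Duplicates).** Let $K=L=4$ and $A=\{1,2\}$. Swaps at positions 2 and 3 can show that 1 beats 3, that 2 beats 3, and that 2 beats 4. All these experiments display 1 above 4. They therefore have the same law under the rival for $(1,4)$, whose best two items are 2 and 4. The fourth comparison cannot be skipped.

**Algorithm 1: Certify($\mathcal C$).** Let $n=\lceil\sqrt{\log T}\rceil$ and $\xi=n^{-1/4}$. To *fall back* means to run UCB1 afresh on all lists until the horizon.

1. **Survey.** Display every list $n$ times and form the plug-in estimates $\hat\mu,\hat D,\hat\delta,\hat I$. Let $\widehat{\mathrm{Opt}}$ be the set of lists with $\hat\mu\ge\max\hat\mu-\xi$. A *probe* is a move $e=(\mathbf a,i,j)$ that leaves $\widehat{\mathrm{Opt}}$ and has $\hat D_e>\xi$. Its *arc* is $i\to j$, and its estimated loss is $\hat\ell_e=\hat\mu_{\mathbf a}-\hat\mu_{(i,j)\circ\mathbf a}$.
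2. **Select.** Choose an admissible set $E$ of probes, as defined below, that minimizes $\sum_{e\in E}\hat\ell_e/\hat I_e$. If there is none, fall back.
3. **Test.** For each $e=(\mathbf a,i,j)\in E$, draw uniformly between $\mathbf a$ and $(i,j)\circ\mathbf a$ for $\lceil4\log T/\hat I_e\rceil$ rounds. Over these rounds let $S=\sum(c_i-c_j)$ and $V=\sum|c_i-c_j|$. Fall back unless $S>\sqrt{2V\log T}$.
4. **Exploit.** For $\mathcal U$, run UCB1 on $\widehat{\mathrm{Opt}}$. For $\mathcal T$ and $\mathcal F$, cycle through $\widehat{\mathrm{Opt}}$ and keep fresh click rates for each list and position. After cycle $t$, let $r_t=\sqrt{(\log T)/t}$. Fall back if two rates at the same position differ by more than $2r_t$, or if a rate is below $1/\log T-r_t$.

**Admissible sets.** A list *obeys* an arc $i\to j$ if it omits $j$ or displays $i$ above $j$.

- For $\mathcal U$, the arcs of $E$ must be acyclic, and every list obeying all of them must lie in $\widehat{\mathrm{Opt}}$.
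- For $\mathcal T$, we need $\widehat{\mathrm{Opt}}=\mathrm{Top}(A')$ for some $A'$ with $1\le|A'|<K$, and an arc of $E$ into every item outside $A'$.
- For $\mathcal F$, we need $\widehat{\mathrm{Opt}}$ to have the same form, and $E\neq\varnothing$.

Certify enumerates all lists. Its only purpose is to show that the lower bounds are tight.

## 5 Theoretical Analysis

A rival for $\mathcal U$ differs from $\nu_0$ only on lists that contain its own inversion. Each of the $k(L-k)$ inversions must therefore be displayed $\Omega(\log T)$ times. By Lemma 4.1, packing many inversions into one list saves nothing. The same argument applies to the other two classes, with fewer rivals.

**Theorem 5.1 (Lower bound).** For every $\mathcal C\in\{\mathcal F,\mathcal T,\mathcal U\}$, every algorithm and every $T$,
$$R_{\nu_0}(T)\ \ge\ \frac{m_{\mathcal C}}{640\,\Delta_0}\,\log\frac{\beta_0T}{8\,W_{\mathcal C}(T)}.$$

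**Theorem 5.2 (Matching upper bound).** For each of the three classes, Certify($\mathcal C$) satisfies
$$W_{\mathcal C}(T)=O\big(\sqrt T\log^{3/2}T\big)\qquad\text{and}\qquad R_{\nu_0}(T)\le(2+o(1))\frac{m_{\mathcal C}}{\Delta_0}\log T,$$
where the first constant depends only on $K$ and $L$. Moreover, for all $\Delta,\beta>0$, Certify($\mathcal U$) has regret at most $(2+o(1))\frac{KL}\Delta\log T$ uniformly on $\mathcal U(\Delta,\beta)$.

Together, the two theorems give Table 1.

**Corollary 5.3 (Separation of the three classes).** Among algorithms that cover $\mathcal C$, the optimal regret on $\nu_0$ is $\Theta(\frac{m_{\mathcal C}}{\Delta_0}\log T)$ as $T\to\infty$, with universal constants.

A weaker guarantee $W_{\mathcal C}(T)=O(T^\alpha)$ changes the lower bound only by a factor of order $1-\alpha$. Conversely, let $k=\lfloor K/2\rfloor$. An algorithm with regret at most $C\frac L{\Delta_0}\log T$ on $\nu_0$ has worst-case regret at least $\frac{\beta_0}8T^{1-O(C/K)}$ on $\mathcal U$.

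The next two corollaries concern instances without ties.

**Corollary 5.4 (Uniform bounds under a strict order).** Fix $2\le K\le L$ and $\Delta>0$, and let $\beta>0$ be small enough. Let $\mathcal S$ be the set of instances of $\mathcal U(\Delta,\beta)$ with injective $g$. As $T\to\infty$, the minimax regret on $\mathcal S$ is $\Theta(\frac{KL}\Delta\log T)$, with universal constants.

**Corollary 5.5 (Near ties).** For small $\gamma>0$ there is an instance $\nu_\gamma\in\mathcal U$ with injective $g$, the same rewards as $\nu_0$, and click probabilities within $\gamma$ of those of $\nu_0$, such that:

1. The coefficient of $\log T$ in Theorem 5.1 of Gauthier et al. is $O(1/\Delta_0)$.
2. For every algorithm and every $T\le\gamma^{-2}$,
$$R_{\nu_\gamma}(T)\ge\frac{k(L-k)}{1280\,\Delta_0}\Big(\log\frac T{W_{\mathcal U}(T)}-C_0\Big),$$
where $C_0$ depends only on $\nu_0$.

In particular, an algorithm that covers $\mathcal U$ without knowing the horizon pays $\Omega(\frac{k(L-k)}{\Delta_0}\log\frac1\gamma)$ on $\nu_\gamma$ at all horizons $T\ge\gamma^{-2}$, as $\gamma\to0$.

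All the lower bounds rest on one lemma. For a rival $\nu'$ with click probabilities $\rho'$, let
$$d_{\nu'}(\mathbf a)=\sum_p\frac{(\rho(\mathbf a,p)-\rho'(\mathbf a,p))^2}{\rho'(\mathbf a,p)(1-\rho'(\mathbf a,p))}.$$
Since $\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}$, this bounds the Kullback–Leibler divergence between the click laws of $\nu_0$ and $\nu'$ on $\mathbf a$.

**Lemma 5.6 (Rivals).** For each class $\mathcal C$:

1. Every rival is a limit of instances of $\mathcal C$ with independent clicks.
2. In every rival, every list of $\mathrm{Top}(A)$ loses at least $\beta_0$.
3. Every list satisfies $\sum_{\nu'}d_{\nu'}(\mathbf a)\le640\,\Delta_0\,\ell(\mathbf a)$, where the sum is over the rivals for $\mathcal C$ and $\ell$ is the loss in $\nu_0$.

### 5.1 Discussion

**Remark 5.1 (What each assumption is worth).** Displaying optimal lists shows, at no cost, that the items within $A$ are nearly equal, and likewise within $B$. Under factorization, one comparison then links the two groups. Under least examination, it suffices to check that the best item lies in $A$, which takes $L-k$ comparisons. Under identifiability alone, every pair must be compared.

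**Remark 5.2 (A worst-case guarantee is needed).** The bound $k(L-k)$ fails for algorithms that are merely consistent on each fixed instance of $\mathcal U$. Indeed, Certify($\mathcal F$) is such an algorithm, and it pays for one comparison on $\nu_0$.

To see that it is consistent, use the estimates of Appendix D.1. If some $\rho(\cdot,p)$ is not constant on $\mathrm{Top}(A')$, Step 4 falls back within $O(\log T)$ cycles, except with probability $O(1/T)$. Otherwise, (1) and Assumption 3.2 make $g$ constant on $A'$ and on its complement. A probe with $D_e>0$ then shows that every list of $\mathrm{Top}(A')$ is sorted. In both cases the regret is polylogarithmic.

**Remark 5.3 (Which gap).** Our $\Delta$ is a ratio of information to loss, as in UniRank. It is not the attractiveness gap used by TopRank. In Illustration 4.1, $\Delta_0$ is of order $K\varepsilon$, so the three coefficients in Table 1 are of order $\frac1{K\varepsilon}$, $\frac L{K\varepsilon}$ and $\frac L\varepsilon$. Corollary 5.4 is proved for the gap of Definition 3.2. Part 1 of Corollary 5.5 uses the exact quantities of Gauthier et al.

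**Remark 5.4 (Constants).** The separation does not require large $K$. Fix $k,K,L,\theta$, take $\kappa_p=(1-\sigma)^{p-1}$, scale the bonus $v$ by $\eta$, and let $\sigma,\varepsilon,\eta\to0$. Each inversion then yields divergence at most $(1+o(1))\frac{\theta\varepsilon^2}{1-\theta}$. By (3) below, it costs at least $(1-o(1))\theta\varepsilon\sigma$. Also $\Delta_0\sim\frac\varepsilon{2(1-\theta)\sigma}$. So for $\mathcal U$, Theorem 5.1 holds with $2+o(1)$ in place of $640$ and $\eta\beta_0$ in place of $\beta_0$.

## 6 Conclusion

In UniRank's model, $KL$ logarithmic terms are necessary and sufficient for algorithms with a worst-case guarantee. The improvement to $L$ terms holds for each fixed strictly ordered instance, but not uniformly. Each enlargement of the generic model, from BatchRank to TopRank to UniRank, costs a polynomial factor on a plain PBM. We leave open whether a cascade instance gives a similar separation, and whether the upper bounds can be attained efficiently.

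## References

- Auer, P., Cesa-Bianchi, N., Fischer, P. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.
- Combes, R., Magureanu, S., Proutière, A., Laroche, C. Learning to rank: regret lower bounds and efficient algorithms. *SIGMETRICS*, 2015.
- Dong, K., Ma, T. Asymptotic instance-optimal algorithms for interactive decision making. arXiv:2206.02326, 2022.
- Gauthier, C.-S., Gaudel, R., Fromont, E. UniRank: unimodal bandit algorithm for online ranking. *ICML*, 2022. arXiv:2208.01515.
- Graves, T. L., Lai, T. L. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
- Komiyama, J., Honda, J., Takeda, A. Position-based multiple-play bandit problem with unknown position bias. *NeurIPS*, 2017.
- Kveton, B., Szepesvári, C., Wen, Z., Ashkan, A. Cascading bandits: learning to rank in the cascade model. *ICML*, 2015a.
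- Kveton, B., Wen, Z., Ashkan, A., Szepesvári, C. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*, 2015b.
- Lagrée, P., Vernade, C., Cappé, O. Multiple-play bandits in the position-based model. *NeurIPS*, 2016.
- Lattimore, T., Kveton, B., Li, S., Szepesvári, C. TopRank: a practical algorithm for online stochastic ranking. *NeurIPS*, 2018.
- Lattimore, T., Szepesvári, C. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.
- Lattimore, T., Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
- Wagenmaker, A., Foster, D. J. Instance-optimality in interactive decision making: toward a non-asymptotic theory. *COLT*, 2023.
- Zoghi, M., Tunys, T., Ghavamzadeh, M., Kveton, B., Szepesvári, C., Wen, Z. Online learning to rank in stochastic click models. *ICML*, 2017.

## A Proof of Lemma 4.1 (Every Inversion Is Paid For)

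Set $\kappa_p=0$ for $p>K$. Let $p_1<p_2<\cdots$ be the positions of $\mathbf a$ that hold items of $B$. There are at least $K-k$ of them. The item at $p_s$ has $p_s-s$ items of $A$ above it, so it belongs to $u_s=k+s-p_s$ inversions, with $0\le u_s\le k$.

The reward of $\mathbf a$ is a constant minus $\theta\varepsilon\sum_s\kappa_{p_s}$, and lists of $\mathrm{Top}(A)$ have $p_s=k+s$. Hence these lists are optimal, and
$$\ell(\mathbf a)=\theta\varepsilon\sum_s\big(\kappa_{p_s}-\kappa_{p_s+u_s}\big).\tag{3}$$
If $\mathbf a\notin\mathrm{Top}(A)$, then $p_1\le k$ and the first term is at least $\beta_0$. Since $\sigma u_s\le1$,
$$\kappa_{p_s}-\kappa_{p_s+u_s}\ge\kappa_{p_s}(1-e^{-\sigma u_s})\ge\tfrac12\sigma u_s\kappa_{p_s}.$$
Summing over $s$ gives $\ell(\mathbf a)\ge\frac12\theta\varepsilon\sigma J(\mathbf a)$.

The exits are the swaps of positions $k$ and $k+1$ in lists of $\mathrm{Top}(A)$. Put
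$$\bar\kappa=\frac{\kappa_k+\kappa_{k+1}}2,\qquad\Lambda=\frac{\varepsilon\bar\kappa}{\kappa_k-\kappa_{k+1}}\in\Big[\frac\varepsilon{4\sigma},\frac\varepsilon\sigma\Big].$$
Every exit has loss $\beta_0$, $D=\theta\varepsilon\bar\kappa$, and
$$\tilde\delta=\theta\bar\kappa(2+\varepsilon)-2\kappa_k\kappa_{k+1}\theta^2(1+\varepsilon)\in\big[\theta\bar\kappa,\tfrac52\theta\bar\kappa\big].$$
Thus $\Delta_0=\Lambda\theta\bar\kappa/\tilde\delta\in[\frac25\Lambda,\Lambda]$. ∎

## B Proof of Lemma 5.6 (Rivals)

### B.1 Breaking Ties

Call $\rho$ *monotone* for a total order $\succ$ if $\rho(\mathbf a,p)\ge\rho((x,y)\circ\mathbf a,p)$ whenever $x\succ y$ and $a_p=x$. Suppose that this holds and that the list sorted by $\succ$ is optimal. Take an injective $g:[L]\to(0,1]$ representing $\succ$, and set
$$\rho_\gamma(\mathbf a,p)=\rho(\mathbf a,p)+\gamma\Big(g(a_p)-\frac1K\sum_qg(a_q)\Big).\tag{4}$$
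Rewards are unchanged. For $x\succ y$, every bracket in formula (1) for $D_{xy}$ increases by at least $\gamma(1-\frac1K)(g(x)-g(y))>0$. So if $\rho$ takes values in $(0,1)$, then $\rho_\gamma$ defines an instance of $\mathcal U$ for small $\gamma>0$.

### B.2 Reduction of Claim 3

Every rival satisfies $\kappa_p\theta/2\le\rho'(\mathbf a,p)\le1/2$. Hence
$$d_{\nu'}(\mathbf a)\le4\theta\varepsilon^2Z_{\nu'}(\mathbf a),\qquad\text{where}\quad Z_{\nu'}(\mathbf a)=\sum_p\kappa_p(z_p-z'_p)^2.$$
It suffices to prove that
$$\sum_{\nu'}Z_{\nu'}(\mathbf a)\le8J(\mathbf a).\tag{5}$$
Indeed, Lemma 4.1 then gives $\sum_{\nu'}d_{\nu'}\le32\theta\varepsilon^2J\le\frac{64\varepsilon}\sigma\ell\le640\Delta_0\ell$.

### B.3 Class $\mathcal U$

Fix $(i,j)$. Order the items as $A\setminus\{i\}\succ j\succ i\succ B\setminus\{j\}$, arbitrarily within the two groups. The best $k$ items form $A^{ij}$.

*Rewards.* If $(i,j)$ is not an inversion of $\mathbf a$, then $w(\mathbf a)=z(\mathbf a)$ and $v(\mathbf a)=0$. If it is, then $w(\mathbf a)=z((i,j)\circ\mathbf a)$. Without the bonus, the reward is therefore at most the optimal reward of $\nu_0$, with equality on $\mathrm{Top}(A)\cup\mathrm{Top}(A^{ij})$. The bonus adds $\beta_0$ on $\mathrm{Top}(A^{ij})$. So these are the optimal lists, and all others lose at least $\beta_0$. This proves claim 2.

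*Monotonicity.* Let $x\succ y$, $a_p=x$ and $\mathbf a'=(x,y)\circ\mathbf a$. We have $w_p(\mathbf a)\ge w_p(\mathbf a')$ in each of the possible cases:

- If $x\in A\setminus\{i\}$, then $w_p(\mathbf a)=1$.
- If $y\in B\setminus\{j\}$, then $w_p(\mathbf a')=0$.
- Otherwise $(x,y)=(j,i)$, and $w(\mathbf a)=w(\mathbf a')$.

The inequality $v_p(\mathbf a)\ge v_p(\mathbf a')$ could fail in only two cases:

- $p=k$ and $\mathbf a'\in\mathrm{Top}(A^{ij})$. Then $y\in A^{ij}$, hence $x\in A^{ij}$.
- $p=k+1$ and $\mathbf a\in\mathrm{Top}(A^{ij})$. Then $x\notin A^{ij}$, hence $y\notin A^{ij}$.

In either case both lists lie in $\mathrm{Top}(A^{ij})$, so equality holds. The rival is monotone, and (4) proves claim 1.

*Information.* We have $z'=z$ unless $(i,j)$ is an inversion. In that case $w-z$ and $v$ each have squared Euclidean norm at most $2$, and both vanish at the positions above $j$. So $Z\le8\kappa_{\mathrm{pos}(j)}$, and summing over $(i,j)$ gives (5).

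### B.4 Class $\mathcal T$

Fix $j$. Order the items as $j\succ A\succ B\setminus\{j\}$, arbitrarily within the groups, and let $\mathbf a^*$ be the sorted list. Then $z'(\mathbf a^*)=(2,1,\dots,1,0,\dots,0)$, with $k$ nonzero entries. Take an injective $g:[L]\to[1-\gamma,1]$ representing the order. We check that $g(a_p)\rho'(\mathbf a,p)$ defines an instance of $\mathcal T$. Letting $\gamma\to0$ then proves claim 1.

*Assumption 3.3.* It suffices that $z'$ be monotone. Let $x\succ y$. If $y\notin A\cup\{j\}$, then $z'=0$ at the position of $y$. Otherwise both items lie in $A\cup\{j\}$, and exchanging them preserves $w$. The extra term for $a_1=j$ never goes to $y$, because $y\ne j$.

*Assumption 3.4.* Let $a_p=a^*_p$. If $p\le k$, then $z'_p(\mathbf a)=z'_p(\mathbf a^*)$. If $p>k$, then $z'_p(\mathbf a^*)=0\le z'_p(\mathbf a)$.

*Assumption 3.1.* The reward is $\theta\sum_p\kappa_p\,g(a_p)(1+\varepsilon z'_p(\mathbf a))$. The decreasing rearrangements of $(g(a_p))_p$ and $z'(\mathbf a)$ are bounded entrywise by $(g(a^*_p))_p$ and $z'(\mathbf a^*)$. By the rearrangement inequality for nonnegative sequences, $\mathbf a^*$ is optimal.

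If $j$ belongs to no inversion of $\mathbf a$, then $z'(\mathbf a)=z(\mathbf a)$. In particular, lists of $\mathrm{Top}(A)$ lose $\theta\varepsilon\kappa_1\ge\beta_0$ in the rival, which is claim 2. If $j$ belongs to an inversion, then $|z'-z|$ is at most $2$ at the position of $j$, at most $1$ at one lower position, and zero elsewhere. So $Z\le5\kappa_{\mathrm{pos}(j)}$, and (5) follows.

### B.5 Class $\mathcal F$

The rival is a PBM with decreasing bias, so it lies in $\mathcal F$. In a list of $\mathrm{Top}(A)$, swapping positions $k$ and $k+1$ gains $\theta\varepsilon(\kappa_k-\frac{\kappa_{k+1}}{1+2\varepsilon})\ge\beta_0$.

The vectors $z$ and $z'$ differ at two kinds of entries, each time by at most $2$:

- items of $B$ in the first $k$ positions, where $z'=2$;
- items of $A$ below position $k$, where $z'=-1/(1+2\varepsilon)$.

Entries of the second kind are no more numerous than those of the first, and have smaller $\kappa_p$. Each item of the first kind belongs to an inversion. Hence $Z\le8J$. ∎

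## C Proofs of Theorem 5.1 and Corollaries 5.4 and 5.5 (Lower Bounds)

### C.1 Proof of Theorem 5.1

For a fixed algorithm and horizon, the regret on an instance with independent clicks is continuous in $\rho$. By claim 1 of Lemma 5.6, the regret on $\nu_0$ and on each rival is therefore at most $W=W_{\mathcal C}(T)$.

Fix a rival $\nu'$. Let $H$ be the event that more than $T/2$ of the displayed lists lie in $\mathrm{Top}(A)$. Lemma 4.1 and claim 2 give
$$2W\ge R_{\nu_0}(T)+R_{\nu'}(T)\ge\frac{\beta_0T}2\big(\mathbb P_{\nu_0}(H^c)+\mathbb P_{\nu'}(H)\big).$$
By the Bretagnolle–Huber inequality, the sum of probabilities is at least $\frac12\exp(-\mathrm{KL}(\mathbb P_{\nu_0},\mathbb P_{\nu'}))$. This divergence is the expected sum of the divergences of the displayed lists (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1). Hence
$$\mathbb E_{\nu_0}\sum_{t=1}^Td_{\nu'}(\mathbf a(t))\ge\log\frac{\beta_0T}{8W}.$$
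Sum over the $m_{\mathcal C}$ rivals. By claim 3, the left sides add up to at most $640\Delta_0R_{\nu_0}(T)$. ∎

### C.2 Proof of Corollary 5.4

The upper bound is part of Theorem 5.2. For the lower bound, take $k=\lfloor K/2\rfloor$ and $\kappa_p=(1-\sigma)^{p-1}$. Choose $\sigma\le1/K$ and $\varepsilon\le1/2$ with $\varepsilon/\sigma=100\Delta$, so that $10\Delta\le\Delta_0\le100\Delta$. Let $\beta\le\beta_0$.

Consider the rival for $(i,j)$, with the order of Section B.3. Its exits swap positions $k$ and $k+1$ in lists of $\mathrm{Top}(A^{ij})$. For such a swap:

- $D\ge\theta\varepsilon\bar\kappa$, because the bonus contributes this amount and $w$ is monotone.
- $\tilde\delta\le4\theta\bar\kappa$, because $\rho'(\cdot,p)\le2\theta\kappa_p$.
- The loss is at most $2\beta_0$, because the swap removes the bonus and either preserves $w$ or exchanges $w_k$ and $w_{k+1}$.

Its gap is thus at least $\Lambda/8\ge\Delta_0/8>\Delta$.

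The perturbation (4) preserves rewards and exits, and changes $I$ continuously. It also applies to $\nu_0$, which is monotone for $1\succ\dots\succ L$. So $\nu_0$ and all its rivals for $\mathcal U$ are limits of instances of $\mathcal S$. The proof of Theorem 5.1 gives
$$W_{\mathcal S}(T)\ge R_{\nu_0}(T)\ge\frac{k(L-k)}{640\Delta_0}\log\frac{\beta_0T}{8W_{\mathcal S}(T)}.$$
Either $W_{\mathcal S}(T)\ge\log^2T$, or the last logarithm is at least $(1-o(1))\log T$. Since $k(L-k)\ge KL/6$, the claim follows. ∎

### C.3 Proof of Corollary 5.5

Let $\nu_\gamma$ be the perturbation (4) of $\nu_0$ for the order $1\succ\dots\succ L$.

The bound of Gauthier et al. has one term for each move from the sorted list, proportional to its loss. Only the swap of items $k$ and $k+1$ has nonzero loss. Its term is $8\beta_0/(\tilde\delta\tilde\Delta^2)$, where $\tilde\Delta$ is minimized over lists. At $\gamma=0$ we have $\tilde\delta\ge\theta\bar\kappa$, and $\tilde\Delta\ge\varepsilon/(2+\varepsilon)$ by their Appendix G.2. The term is then at most $50/\Lambda\le50/\Delta_0$. Continuity in $\gamma$ proves part 1.

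For part 2, use $(x+y)^2\le2x^2+2y^2$. The divergence from $\nu_\gamma$ to a rival $\nu'$ on a list $\mathbf a$ is at most $2d_{\nu'}(\mathbf a)+C_1\gamma^2$, where $C_1=8K/(\kappa_K\theta)$. Losses in $\nu_\gamma$ and $\nu_0$ agree. For $T\le\gamma^{-2}$, the argument of Section C.1 therefore gives
$$1280\Delta_0R_{\nu_\gamma}(T)+m_{\mathcal U}C_1\ge m_{\mathcal U}\log\frac{\beta_0T}{8W_{\mathcal U}(T)}.\qquad∎$$

## D Proof of Theorem 5.2 (Matching Upper Bound)

Constants in this appendix may depend on $K$ and $L$. In statements that involve $\Delta$ or $\beta$, they may depend on these too.

### D.1 Preliminaries

For rewards in $[0,1]$, UCB1 plays an arm of loss $\ell$ at most $8\ell^{-2}\log T+1+\pi^2/3$ times in expectation (Auer et al., 2002). We rescale rewards by $K$. On any set of lists containing an optimal one, its regret is then $O(\sqrt{T\log T})$. It is $O(\log T)$ if all positive losses are at least $\beta$.

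Every probe has $\hat I_e>\xi^2$, so Steps 1–3 last $O(\log^{5/4}T)$ rounds.

Condition on the survey. Call $E$ *valid* if $D_e>0$ for all $e\in E$. If $D_e\le0$, then given $V$, the statistic $S$ is a sum of $V$ independent signs of nonpositive mean. By Hoeffding's inequality, the test passes with probability at most $1/T$. So Step 4 with an invalid $E$ contributes at most $K$ to the regret. If $E$ is valid, Assumption 3.2 gives $g(i)\ge g(j)$ on each of its arcs.

For $\mathcal T$ and $\mathcal F$, Hoeffding's inequality also shows that all rates in Step 4 stay within $r_t$ of their means for all $t$, except with probability $O(1/T)$. That exception contributes $O(1)$ to the regret, and we exclude it below.

### D.2 Worst-Case Regret

Let $E$ be valid and admissible.

**Class $\mathcal U$.** Sort the items by $g$, breaking ties by a topological order of the arcs of $E$. The resulting list is optimal and obeys every arc, so it lies in $\widehat{\mathrm{Opt}}$. The bounds for UCB1 therefore apply to Step 4.

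**Classes $\mathcal T$ and $\mathcal F$.** Here $\widehat{\mathrm{Opt}}=\mathrm{Top}(A')$, and every arc goes from $A'$ to its complement. Let $\mathbf a^*$ be sorted. We use an observation from the analysis of TopRank:
$$g(a_p)\ge g(a^*_p)\quad\Longrightarrow\quad\rho(\mathbf a,p)\ge\rho(\mathbf a^*,p).\tag{6}$$
It follows by exchanging $a_p$ with $a^*_p$ and applying Assumptions 3.3 and 3.4.

Suppose that the algorithm has not fallen back after cycle $t\ge16\log^3T$. On $\mathrm{Top}(A')$, each function $\rho(\cdot,p)$ then varies by at most $4r_t$ and is at least $1/(2\log T)$. Let $\bar\rho_p$ be its maximum there. We claim that
$$\rho(\mathbf a^*,p)\le\bar\rho_p+8r_t\log T\qquad\text{for all }p.\tag{7}$$

- Let $p>|A'|$. One of $a^*_1,\dots,a^*_p$ lies outside $A'$, and some list of $\mathrm{Top}(A')$ displays it at $p$. So (6) gives (7).
- Let $p\le|A'|$, and suppose that a most attractive item lies in $A'$. Some list of $\mathrm{Top}(A')$ displays it at $p$, and (6) again gives (7). For $\mathcal T$ this supposition always holds, since every item outside $A'$ receives an arc.
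- In the remaining case, $\mathcal C=\mathcal F$, $p\le|A'|$, and a most attractive item $x$ lies outside $A'$. Let $i\to j$ be an arc of $E$. Displaying $x$ or $j$ at position $|A'|+1$ shows that $\chi(A')(g(x)-g(j))\le4r_t$ and $\chi(A')\ge1/(2\log T)$. Hence $g(x)\le g(i)+8r_t\log T$. Take $\mathbf a\in\mathrm{Top}(A')$ with $a_p=i$. Exchanging $i$ and $x$ preserves the items above $p$, so (6) and factorization give
$$\rho(\mathbf a^*,p)\le\rho((i,x)\circ\mathbf a,p)\le\rho(\mathbf a,p)+8r_t\log T.$$

By (7), every list of $\mathrm{Top}(A')$ loses at most $K(4+8\log T)r_t$. Summing over cycles gives regret $O(\sqrt T\log^{3/2}T)$. This proves the worst-case bound for all three classes.

Suppose now that all positive losses are at least $\beta$. If $\mathrm{Top}(A')$ contains a suboptimal list, the last bound forces a fallback within $O(\log^3T)$ cycles. So in all three classes, the regret conditional on any outcome of the survey is $O(\log^3T)$.

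### D.3 Small Admissible Sets of Exits

Suppose that $\widehat{\mathrm{Opt}}$ is the set of optimal lists and that every exit is a probe. On $\nu_0$, one exit is admissible for $\mathcal F$, and one exit for each $j\in B$ is admissible for $\mathcal T$.

For any instance of $\mathcal U$, let $Q$ be the set of arcs of exits. It is acyclic, because $g$ strictly decreases along its arcs. We show that every list $\mathbf a$ obeying $Q$ is optimal.

Extend $\mathbf a$ to an ordering $\tau$ of $[L]$ by appending the other items in order of non-increasing $g$. Every arc of $Q$ points forward in $\tau$. Sort $\tau$ by exchanging adjacent items that are strictly out of order, and read this process backward.

The reversed process starts from a sorted ordering, whose first $K$ items form an optimal list. Each step moves an item $j$ just ahead of an item $i$, where $g(i)>g(j)$ and $j$ precedes $i$ in $\tau$. Thus $i\to j$ is not in $Q$. The step either preserves the displayed list or is a move that is not an exit. By induction every list along the way is optimal, including $\mathbf a$.

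If an item has more than $K$ incoming arcs, keep only $K$ of them. No list obeying these arcs can display that item, so the set of obeying lists is unchanged. Taking one exit per remaining arc gives an admissible set of size at most $KL$. On $\nu_0$ we have $Q\subseteq A\times B$, so the size is at most $k(L-k)$.

### D.4 Logarithmic Regret

Consider either $\nu_0$ with $(m,\Delta,\beta)=(m_{\mathcal C},\Delta_0,\beta_0)$, or an instance of $\mathcal U(\Delta,\beta)$ with $\mathcal C=\mathcal U$ and $m=KL$. In the second case, all estimates below are uniform over the instance.

Let $G$ be the event that every $\hat\mu$, $\hat D$ and $\hat\delta$ is within $\xi/3$ of its mean. By Hoeffding's inequality, $\mathbb P(G^c)\le e^{-\Omega(\sqrt n)}$, which is smaller than any power of $1/\log T$. By Section D.2, $G^c$ contributes $o(1)$ to the regret. The survey itself costs $O(n)=o(\log T)$.

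On $G$, for large $T$, $\widehat{\mathrm{Opt}}$ is the set of optimal lists. Every exit has $\tilde\delta\ge D\ge I\ge\Delta\beta$. It is therefore a probe, and it satisfies $\hat\ell_e/\hat I_e\le(1+o(1))/\Delta$. By Section D.3, the selected set satisfies
$$\sum_{e\in E}\frac{\hat\ell_e}{\hat I_e}\le(1+o(1))\frac m\Delta.$$
Since $\hat\ell_e\ge\beta/2$, every selected $\hat I_e$ is bounded away from zero, and so are $\hat D_e$ and $\hat\delta_e$. All estimates for the selected probes are thus correct up to a factor $1+o(1)$.

A test displays its suboptimal list with probability $1/2$ in each round. Step 3 therefore costs at most $(2+o(1))\frac m\Delta\log T$. By Chebyshev's inequality, with probability $1-o(1)$ every test has $S>0$ and $S^2/V=(4+o(1))\log T$, and hence passes. Falling back at this step costs $o(\log T)$ in expectation.

Step 4 displays only optimal lists. For $\mathcal T$ and $\mathcal F$ on $\nu_0$, each $\rho(\cdot,p)$ is constant on $\mathrm{Top}(A)$ and exceeds $1/\log T$ for large $T$. So Step 4 does not fall back, outside the event excluded in Section D.1. Adding these contributions completes the proof. ∎
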